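# The Memory Needed for a Normal Law in Entropy Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shannon's entropy on a countable alphabet is to be estimated in one pass over an iid sample of size $n$, with $O(S(n))$ bits of memory and a read-only random tape. For every budget $\ln n\le S(n)\le n$ of regular growth, this paper finds the tail threshold for asymptotic normality at rate $\sqrt n$ with the efficient variance. Put $A(k)=\min\{S(k)/\ln^2k,\ \ln S(k)\}$. One estimator obeys this normal law under every non-uniform distribution whose ranked probabilities are $o(A(k)/k^2)$. No estimator within the budget obeys it under all distributions whose ranked probabilities are eventually below $cA(k)/k^2$, however small $c>0$ is. For logarithmic memory the threshold is exactly the sufficient condition that Zhang and Zhang gave for the plug-in estimator.**

***Index Terms*—Entropy, asymptotic normality, countable alphabet, streaming, memory lower bound.**

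## I. Introduction

Let $X_1,\dots,X_n$ be drawn independently from a distribution $\{p_k\}$ on a countable alphabet. Write $p(X)$ for the probability of the letter $X$, and $p_{(1)}\ge p_{(2)}\ge\cdots$ for the ranked probabilities. Put

$$H=E(-\ln p(X_1)),\qquad \sigma^2=Var(-\ln p(X_1)).$$

An estimator $\tilde H_n$ is said to obey *the normal law* if $\sqrt n(\tilde H_n-H)/\sigma\xrightarrow{D}N(0,1)$.

When the alphabet is finite and $\sigma>0$, the plug-in estimator obeys the normal law; see Basharin (1959). When it is infinite, Antos and Kontoyiannis (2001) showed that a tail condition is needed for any rate of convergence. Zhang and Zhang (2012) proved the normal law for the plug-in if $0<\sigma<\infty$ and there are integers $K(n)\to\infty$ with

$$K(n)=o(\sqrt n),\qquad \sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0. \tag{1}$$

This admits the tail $k^{-2}(\ln k)^{-2}$ and excludes $k^{-2}(\ln k)^{-1}$. They asked how far normality extends, for the plug-in or for other estimators. Chen et al. (2018) treated the Miller–Madow and jackknife estimators, and Mesner (2025) reached $p_{(k)}=o(k^{-2})$ with a harmonic estimator. All these estimators keep a count for each observed letter, so under a power tail their storage grows like a power of $n$.

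When memory is limited, earlier work concerns finite alphabets; see Acharya et al. (2019) and Aliakbarpour et al. (2022). The best result is due to Lyu and Huang (2026). With $K$ letters and $S\ge C\ln(K/\varepsilon)$ bits, the sample size needed for a small error $\varepsilon$ with probability $2/3$ is of order

$$\frac{\ln^2K+K/S}{\varepsilon^2}+\frac{K}{\varepsilon\ln\min\{S,K\}}.$$

This provides no limit law, and it loses the rate $\sqrt n$ as soon as $K\to\infty$.

This paper determines which tails admit the normal law under a given memory budget. Some cases follow. In each row the $o(\cdot)$ cannot be relaxed to any positive constant multiple.

| Bits of memory | Condition on $p_{(k)}$ |
|---|---|
| $O(\ln n)$ | $o(k^{-2}/\ln k)$, which is (1) |
| $O(\ln^\gamma n)$, $1<\gamma\le2$ | $o(k^{-2}\ln^{\gamma-2}k)$ |
| $O(\ln^\gamma n)$, $\gamma>2$ | $o(k^{-2}\ln\ln k)$ |
| $O(n^\gamma)$, $0<\gamma\le1$ | $o(k^{-2}\ln k)$ |

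The first two rows reflect an effect that the finite-alphabet formula does not show. Near the tail $k^{-2}$, about $\ln n$ scales of probability are equally hard, and they must share one memory. Each receives about $S/\ln n$ bits, and their variances add. The main step is to prove that no estimator escapes this sharing (Lemma 7).

Several tools are taken from Lyu and Huang (2026). In the upper bound they are the use of distinct counts on dyadic blocks and an extrapolation of degree about $\ln S$, which descends from Jiao et al. (2015) and Wu and Yang (2016). In the lower bound they are the marking of observations in the paired model of Paninski (2008), the splitting (7) below, and a common atom added to moment-matched priors. The new parts are the attainment of the exact variance $\sigma^2$, and a lower bound whose constant does not depend on the number of scales.

## II. Main Results

A *one-pass estimator with $O(S(n))$ bits* has the form

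$$M_i=\Phi_i(M_{i-1},X_i,\Xi),\qquad \tilde H_n=\Psi(M_n,\Xi).$$

The states $M_i$ lie in a set of size $2^{O(S(n))}$, and $M_0$ is fixed. The tape $\Xi$ is a read-only source of randomness independent of the sample. The maps are measurable and may depend on $n$, but not on $\{p_k\}$. Let

$$A(x)=\min\{S(x)/\ln^2x,\ \ln S(x)\}.$$

The budget $S$ is *regular* if, for large $x$, $\ln x\le S(x)\le x$, the ratio $S(x)/\ln x$ is nondecreasing, and $A(x^2)=O(A(x))$. Then $A(x)\ln x$ is nondecreasing for large $x$, and

$$1/\ln x\le A(x)\le\ln x,\qquad A(y)\asymp A(x)\ \text{ for }x\le y\le x^2. \tag{2}$$

**Theorem 1.** *For each regular $S$ there is a one-pass estimator with $O(S(n))$ bits such that*

$$\sqrt n(\tilde H_n-H)/\sigma\xrightarrow{D}N(0,1)$$

*under every non-uniform distribution satisfying*

$$k^2p_{(k)}/A(k)\to0. \tag{3}$$

**Theorem 2.** *Let $S$ be regular, and let $\tilde H_n$ be any one-pass estimator with $O(S(n))$ bits.*

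*(a) For each $\omega>0$ there is a distribution of infinite support, with $p_{(k)}\le\omega A(k)/k^2$ for all large $k$, under which the normal law fails.*

*(b) For each sequence $\omega_k\to\infty$ there is a distribution, with $p_{(k)}\le\omega_kA(k)/k^2$ for all large $k$, under which $\sqrt n(\tilde H_n-H)$ is not bounded in probability.*

Theorem 1 rests on Lemmas 1 to 4. Below, $c$ and $C$ denote positive constants that may change from line to line. Put

$$\zeta_v=\sum_kp_k(1-p_k)^v,\qquad d(t)=\sum_k\min\{1,tp_k\},\qquad G(t)=\sqrt{tA(t)}.$$

The estimator is built on the series $H=\sum_{v\ge1}\zeta_v/v$ of Zhang (2012).

**Lemma 1.** *Under (3), both $d(t)$ and $\int_0^\infty d(t/r)(1+r)^{-1}dr$ are $o(G(t))$ as $t\to\infty$.*

*Proof.* By (2), $\sum_{k>K}A(k)/k^2=O(A(K)/K)$. Fix $\varepsilon>0$ and take $K=\varepsilon G(t)$, so that $A(K)\asymp A(t)$. Then

$$d(t)\le K+t\sum_{k>K}p_{(k)}=\varepsilon G(t)+o(G(t)).$$

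This proves the first claim. It follows that $d(t/r)=o(G(t))\,r^{-1/2}$ uniformly for $1/t\le r\le\sqrt t$. The other values of $r$ contribute $O(t^{3/10})$, because $d(x)\le Cx^{3/5}$ for all $x>0$. □

**Lemma 2.** *For each $b\ge2$ there is a statistic $Y_b$, computed from $X_1,\dots,X_b$ in one pass with $O(b\ln b)$ bits, such that $|Y_b|\le C\ln b$ and $EY_b=\sum_{v=1}^{b-1}\zeta_v/v$. If $\sigma<\infty$, then*

$$b\,Var\Big(Y_b+\frac1b\sum_{i\le b}\ln p(X_i)\Big)\to0\quad\text{as }b\to\infty.$$

*Proof.* Let $h(N)=\sum_{i=1}^N1/i$, and let $N_k$ be the counts of the observed letters. Consider first the harmonic estimator

$$Y^\circ=h(b-1)-\frac1b\sum_kN_kh(N_k-1).$$

Let $N$ be the number of repeats of $X_1$ among $X_2,\dots,X_b$. The identity $h(N)=\int_0^1(1-(1-x)^N)x^{-1}dx$ gives

$$EY^\circ=E[h(b-1)-h(N)]=E\int_{p(X_1)}^1\frac{1-(1-x)^{b-1}}x\,dx=\sum_{v=1}^{b-1}\frac{\zeta_v}v.$$

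Deleting $X_1$ lowers $\sum N_kh(N_k-1)$ by $h(N)+1[N\ge1]$. With $\gamma_E$ denoting Euler's constant, the Efron–Stein inequality yields

$$b\,Var\Big(Y^\circ+\frac1b\sum_i\ln p(X_i)\Big)\le E\big(h(N)+1[N\ge1]-1-\gamma_E-\ln(bp(X_1))\big)^2.$$

Put $R=(N+1)/(bp(X_1))$. The expression being squared differs from $\ln R$ by a bounded quantity that vanishes as $N\to\infty$.

Given that $X_1$ is the $k$th letter, $R\to1$ in probability, $ER\le1+1/p_k$ and $E(1/R)\le1$. So the conditional second moment tends to zero by uniform integrability. It is at most $C(1+\ln^2p_k)$, by the concavity of $\ln^2(e+x)$. Dominated convergence proves the variance claim for $Y^\circ$.

To save memory, use the tape to hash the letters independently into $b^6$ values, and store only the $b$ hashes. The statistic $Y^\circ$ is a function of the partition $\pi$ of $\{1,\dots,b\}$ by equal letters. The partition $\pi'$ by equal hashes arises from $\pi$ through a known Markov matrix $\mathsf P$ with diagonal entries at least $1-b^{-4}/2$. Hence $\|\mathsf P-\mathsf I\|_\infty\le b^{-4}$.

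Set $Y_b=(\mathsf P^{-1}Y^\circ)(\pi')$. Then $E(Y_b\mid\pi)=Y^\circ$, $|Y_b|\le C\ln b$, and $E(Y_b-Y^\circ)^2\le Cb^{-4}\ln^2b=o(1/b)$. □

Longer blocks are handled by a bitmap with the inverse-probability weights of Cohen (2014) and Ting (2014). For a block of length $t$, take $s$ empty cells and a rate $\rho\in(0,1]$. Independently for each letter of the alphabet, the tape discards it with probability $1-\rho$ and otherwise assigns it a uniform cell.

If $X_{v+1}$ falls in an empty cell while $s'$ cells are empty, set $\hat\epsilon_v=s/(\rho s')$ and fill the cell. Otherwise set $\hat\epsilon_v=0$. For weights $\gamma_0,\dots,\gamma_{t-1}$ and $\gamma_t=0$, put

$$Z=\sum_{v<t}\gamma_v\hat\epsilon_v,\qquad \|\gamma\|=\sum_{v=1}^t|\gamma_{v-1}-\gamma_v|.$$

**Lemma 3.** *There is a function $Z'$ of the block and its tape such that*

$$EZ'=\sum_v\gamma_v\zeta_v,\qquad Var(Z')\le\frac{3\|\gamma\|^2d(t)}\rho,\qquad P(Z\ne Z')\le\Big(\frac{2e\rho\,d(t)}s\Big)^{\lceil s/2\rceil}.$$

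*Proof.* Let $\epsilon_v$ indicate that $X_{v+1}$ is new in the block, so that $E\epsilon_v=\zeta_v$. Define $Z'$ like $Z$, but with $\epsilon_v$ in place of $\hat\epsilon_v$ once $s'<s/2$.

A repeated letter never meets an empty cell, and a new letter meets one with probability $\rho s'/s$. Given the sample, $Z'-\sum\gamma_v\epsilon_v$ is therefore a sum of martingale differences. Its second moment is at most $2\rho^{-1}\|\gamma\|^2d(t)$.

Next, $\sum\gamma_v\epsilon_v=\sum(\gamma_{v-1}-\gamma_v)D_v$, where $D_v$ counts the distinct letters among the first $v$. The indicators that different letters appear are negatively correlated, so $Var(D_v)\le d(t)$. This gives the variance bound.

Finally, $Z\ne Z'$ requires at least $l=\lceil s/2\rceil$ distinct letters that are not discarded. By a union bound this has probability at most $(\rho\,d(t))^l/l!$. □

**Lemma 4.** *Let $L\le\tau$ be powers of two. There are weights $\gamma_0,\dots,\gamma_{2\tau-1}$, free of $\{p_k\}$, with $\|\gamma\|\le Ce^{3L}/\tau$ and*

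$$\Big|\sum_v\gamma_v\zeta_v-\sum_{v\ge\tau}\frac{\zeta_v}v\Big|\le\frac1{\tau L}\Big(d(\tau)+\int_0^\infty\frac{d(\tau L/r)}{1+r}\,dr\Big).$$

*Proof.* Put $\Delta=\tau/L$, $y_k=(1-p_k)^\Delta$ and $x_k=1-y_k$. The $\zeta_v$ with $l\Delta\le v<(l+1)\Delta$ sum to $\sum_kx_ky_k^l$. Replace $1/v$ by $1/(l\Delta)$ on each such range with $l\ge L$. Since $\zeta_v$ decreases, this changes the tail of the series by at most $\zeta_\tau/L\le d(\tau)/(\tau L)$. The tail becomes

$$\frac1\Delta\sum_kx_k\Big(y_kg(x_k)-\sum_{l=1}^{L-1}\frac{y_k^l}l\Big),\qquad g(x)=\frac{-\ln x}{1-x}=\int_0^\infty\frac{dr}{(1+r)(r+x)}. \tag{4}$$

Let $Q(x)=T_L(1-2x)$, where $T_L$ is the Chebyshev polynomial. Then $|Q|\le1$ on $[0,1]$. Also $Q(-r)$ has nonnegative coefficients in $r$, and $Q(-r)\ge1+L^2r$ for $r\ge0$. Define the polynomial of degree $L-1$

$$g_L(x)=\int_0^\infty\frac{Q(-r)-Q(x)}{(1+r)(r+x)Q(-r)}\,dr.$$

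Write $yg_L(1-y)-\sum_{l=1}^{L-1}y^l/l=\sum_{l=1}^L\chi_ly^l$. Set $\gamma_v=\chi_l/\Delta$ for $l\Delta\le v<(l+1)\Delta$ and $1\le l\le L$, and set $\gamma_v=0$ otherwise.

Then $\sum\gamma_v\zeta_v$ is (4) with $g_L$ in place of $g$. As $x_k\le\Delta p_k$, the difference is at most

$$\frac1\Delta\int_0^\infty\sum_k\frac{x_k}{r+x_k}\,\frac{dr}{1+L^2r}\le\frac1\Delta\int_0^\infty\frac{d(\Delta/r)}{1+L^2r}\,dr.$$

Rescaling $r$ gives the stated integral.

For complex $|x|\le2$ and $\bar r=\max\{2,r\}$, expansion in powers gives $|Q(-r)-Q(x)|/|r+x|\le LQ(-\bar r)/\bar r$. Hence $|g_L(x)|\le L(Q(-2)+1)\le2L\,10^L$. Cauchy's estimate on $|y|=1$ yields $|\chi_l|\le2L\,10^L+1$, which bounds $\|\gamma\|$. □

*Proof of Theorem 1.* Let $n$ be large and $s=\lceil S(n)\rceil$. Let $b$, $L$ and $\tau=2^J$ be the largest powers of two not exceeding $\sqrt{\ln n}$, $1+(\ln s)/24$ and $n/8$ respectively. Every block below uses a fresh part of the tape, and a bitmap block of length $t$ uses $\rho=\min\{1,s/G(t)\}$. Define

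$$\tilde H_n=\bar Y+\sum_{j:\ b\le2^j<\tau}\bar Z_j+Z_*,$$

with the following terms.

- $\bar Y$ is the average of $Y_b$ over $\lfloor n/b\rfloor$ consecutive blocks.
- $\bar Z_j$ is the average of $Z$ over $\lceil nw_j/t_j\rceil$ blocks of length $t_j=2^{j+1}$, where $w_j=((jJ)^{-1/2}+j^{-2})/16$. Its weights are $\gamma_v=1/v$ for $2^j\le v<2^{j+1}$ and zero otherwise.
- $Z_*$ comes from one block of length $2\tau$ with the weights of Lemma 4.

Since $\sum w_j\le1/4$, the bitmap blocks need at most $n/4+4\tau\le n$ observations. They are read one after another, while $\bar Y$ is computed alongside from the same stream. The memory holds one bitmap, one hashed short block and a running sum. The summands are polynomially bounded in $n$, so the sum fits in $O(\ln n)$ bits after rounding to multiples of $n^{-3}$. The rounding error is negligible.

By Lemma 1, $\delta_n=\sup_{t\ge b}d(t)/G(t)\to0$. By Lemma 3, every $Z$ may be replaced by its $Z'$, outside an event of probability at most $n(2e\delta_n)^{(\ln n)/2}\to0$. After this replacement, Lemmas 1 and 4 bound the bias of $\tilde H_n$ by

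$$o\Big(\frac{G(\tau L)}{\tau L}\Big)=o\Big(\sqrt{\frac{A(n)}{nL}}\Big)=o(n^{-1/2}),$$

because $A(n)\le\ln s\le48L$.

For $\bar Z_j$ one has $\|\gamma\|=4/t_j$, $1/\rho\le1+G(t_j)/s$ and $A(t_j)\le CA(n)J/j$. The blocks are independent, so

$$n\,Var\Big(\sum_j\bar Z_j\Big)\le C\delta_n\sum_j\Big(\frac{j^2G(t_j)}{t_j}+\frac{\sqrt{jJ}\,A(t_j)}s\Big)\le C\delta_n\Big(1+\frac{A(n)J^2}s\Big)\to0.$$

Since $e^{6L}\le Cs^{1/4}$, also

$$n\,Var(Z_*)\le Cs^{1/4}\big(G(n)/n+A(n)/s\big)\to0.$$

Condition (3) makes $\sigma$ finite. With $n'=b\lfloor n/b\rfloor$, Lemma 2 now gives

$$\tilde H_n-H=\frac1{n'}\sum_{i\le n'}(-\ln p(X_i)-H)+o_p(n^{-1/2}).$$

The central limit theorem completes the proof. □

Let $\tilde\sigma_n^2$ be $b$ times the sample variance of the values of $Y_b$. It costs $O(\ln n)$ further bits and provides confidence intervals.

**Corollary 1.** *Under the assumptions of Theorem 1, $\sqrt n(\tilde H_n-H)/\tilde\sigma_n\xrightarrow{D}N(0,1)$.*

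*Proof.* Lemma 2 gives $b\,Var(Y_b)\to\sigma^2$. Since $|Y_b|\le C\ln b$, the difference $\tilde\sigma_n^2-b\,Var(Y_b)$ is $O_p(b^{3/2}n^{-1/2}\ln^2b)=o_p(1)$. □

Theorem 2 rests on Lemmas 5 to 8. The first is standard.

**Lemma 5.** *Let $Y_1,\dots,Y_r$ be independent with values in $[-1,1]$, and let $M$ take at most $e^m$ values. Then*

$$\sum_iE\big(E[Y_i\mid M,Y_1,\dots,Y_{i-1}]-EY_i\big)^2\le2m.$$

*Proof.* By Pinsker's inequality the $i$th term is at most $2I(Y_i;M\mid Y_1,\dots,Y_{i-1})$. These informations sum to at most the entropy of $M$. □

From here on, the letters arrive by independent Poisson processes on the real line, with finite total rate. The tape is fixed. The estimator reads the arrivals in $(0,2n]$ and stops after $n$ of them. Let $M_t$ be its state at time $t$ together with the number of letters read. It takes at most $e^m$ values, where $m=O(S(n))$. Let $f$ denote any function of $M_{2n}$ with $|f|\le1$. Arrivals may carry marks, which the estimator does not see.

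**Lemma 6.** *Let the rates be fixed, and consider finitely many disjoint groups of letters, group $i$ arriving at rate $\lambda_i$. Let $Q_i(t)$ be the compensated sum, over arrivals of group $i$, of a $[-1,1]$-valued function of the letter and mark. Let $\phi_i(t)\in[-1,1]$ be a predictable function of the past of group $i$, with mean zero for each $t$. If $c_i^2\lambda_i\le\kappa$ for all $i$, then, for integrals over bounded intervals,*

$$\Big|E\Big[f\sum_ic_i\int\phi_i\,dQ_i\Big]\Big|\le2\sqrt{\kappa nm}.$$

*Proof.* Apply the Mecke formula; see Last and Penrose (2017). It writes $E[f\int\phi_i\,dQ_i]$ as the integral over $t$ of a fixed linear combination of terms $E[\phi_i(t)(f^+-f)]$. Here $f^+$ is the value of $f$ after one arrival of a given type is inserted at time $t$.

The difference $f^+-f$ vanishes unless $t\in(0,2n]$. It is a function of $M_{t-}$ and of the later arrivals, which are independent of the past. So $\phi_i(t)$ may be replaced by $\hat\phi_i(t)=E[\phi_i(t)\mid M_{t-}]$, and the integrals restricted to $(0,2n]$.

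The Cauchy–Schwarz inequality and the isometry for compensated integrals now bound the square of the left side by $\kappa\int_0^{2n}\sum_iE\hat\phi_i(t)^2\,dt$. The $\phi_i(t)$ are independent, so Lemma 5 and Jensen's inequality bound the sum by $2m$. □

The next lemma concerns a model with many scales. For $j$ in a finite range of consecutive integers, scale $j$ consists of finitely many pairs of letters. Each pair $i$ has an independent fair sign $z_i$. Its two letters are called the *sides* $B=\pm1$, and they arrive at rates $\lambda_j(1+\theta_jz_iB)/2$. Here

$$\lambda_{j+1}=\lambda_j/4,\qquad \lambda_j\ge1/n,\qquad \theta_j=\tfrac14+uc_j,\qquad c_j=\sqrt{\kappa/\lambda_j}\le\tfrac14,$$

and $u\in[0,1]$. All other letters have fixed rates. Let $E_u$ average over both signs and arrivals.

**Lemma 7.** *In this model $|E_1f-E_0f|\le C\sqrt{\kappa nm}$, where $C$ is an absolute constant.*

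*Proof.* It suffices to bound $\frac d{du}E_uf$ for each $u$.

*Step 1: the derivative.* Mark each arrival of a pair independently with probability $1/(2(1+\theta_jz_iB))$. Marked arrivals of a pair then have rate $\lambda_j/2$ and fair sides, whatever $z$ is. Given $z$, the score is the sum of $c_jz_iB/(1+\theta_jz_iB)$ over the arrivals in $(0,2n]$. Therefore

$$\frac d{du}E_uf=2E\Big[f\sum_{\text{marked}}c_jz_iB\Big]. \tag{5}$$

Cut the line into nested grids, with intervals of length $1/\lambda_j$ at scale $j$. Give them a common shift, uniform over the longest length, and keep the intervals that meet $(0,2n]$. The sum in (5) may be extended to the whole of these intervals, because marked sides outside $(0,2n]$ are centered and independent of $(f,z)$. The shift is held fixed until Step 4.

*Step 2: removing repeats.* Consider a pair $i$ of scale $j$ and an interval $I=(t_0,t_1]$ of its grid. For $t\in I$, let $N_t$ count the arrivals of the pair in $(t_0,t]$, and let $W_t$ be the sum of the marked sides among them. Put

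$$U_t=e^{\lambda_j(t-t_0)}1[N_t=0],\qquad V_t=e^{\lambda_j(t-t_0)}W_t\,1[N_t=1].$$

Checking the jumps and the drift shows that $dV_t=U_{t-}dW_t-V_{t-}(dN_t-\lambda_jdt)$. Hence

$$W_{t_1}=V_{t_1}+\int_I(1-U_{t-})\,dW_t+\int_IV_{t-}\,(dN_t-\lambda_jdt). \tag{6}$$

Given $z$, both integrands have mean zero and are bounded by $e$. By Lemma 6, the integrals in (6), summed over all pairs and intervals, contribute at most $C\sqrt{\kappa nm}$ to (5).

Let $F(I)$ be the set of pairs of scale $j$ that have exactly one arrival in $I$, that arrival being marked. Let $B_{i,I}$ be its side, and write $c_I=c_j$. Then $V_{t_1}=eB_{i,I}$ for $i\in F(I)$, and $V_{t_1}=0$ otherwise. It remains to bound

$$\Gamma=E\Big[f\sum_I\sum_{i\in F(I)}c_Iz_iB_{i,I}\Big].$$

*Step 3: orthogonality across scales.* Condition on everything about the arrivals except the sides of the paired letters. This information is independent of $z$, and it is suppressed in the notation.

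Let $R(I)$ consist of all pairs of scale less than $j$, together with all pairs that have an unmarked arrival in $I$. It is disjoint from $F(I)$. Given $z$ the sides are independent, and the law of those in $I$ involves only $z_{R(I)}$. Thus:

(∗) Given $z_{R(I)}$, the sides in $I$ are independent of the remaining signs and the sides outside $I$, taken jointly.

Order the pairs of each scale. For $i\in F(I)$ define

$$\mu_{i,I}=E[z_i\mid M_{t_0},z_{R(I)},(z_{i'})_{i'\in F(I),\,i'<i}],\qquad \beta_{i,I}=E[B_{i,I}\mid M_{t_0},M_{t_1},z_{R(I)}].$$

Dropping subscripts, split each product as

$$zB=\mu B+(z-\mu)\beta+(z-\mu)(B-\beta). \tag{7}$$

By (∗), $\beta$ is also the conditional mean of $B$ given $M_{t_1}$, all signs and all sides outside $I$. These variables determine $f$ and $z-\mu$. So the last term of (7) contributes nothing to $\Gamma$.

The terms $\mu B$ are pairwise orthogonal. Indeed, two of them involve different marked arrivals, and the later side is fair given $z$ and all earlier sides.

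The terms $(z-\mu)\beta$ are also pairwise orthogonal. Since the grids are nested, any two of them can be labelled $(i,I)$ and $(i',I')$ so that one of the following holds.

- *$I'$ ends no later than $I$ begins.* Condition on $z$ and the sides before $I$. This fixes every factor except $\beta_{i,I}$, whose conditional mean is zero.
- *$I'=I$ and $i'<i$, or $I'\subset I$ belongs to a smaller scale.* Condition on the variables defining $\mu_{i,I}$ and on the sides in $I$. This fixes all states from $t_0$ to $t_1$. For a smaller scale, $R(I')\cup F(I')\subset R(I)$. So in both cases every factor except $z_i-\mu_{i,I}$ is fixed, and this factor has conditional mean zero by (∗).

It follows that

$$|\Gamma|\le\Big(E\sum_{I}\sum_{i\in F(I)}c_I^2\mu_{i,I}^2\Big)^{1/2}+2\Big(E\sum_I\sum_{i\in F(I)}c_I^2\beta_{i,I}^2\Big)^{1/2}. \tag{8}$$

*Step 4: one memory for all scales.* The definitions of $\mu$ and $\beta$ apply to any interval of length $1/\lambda_j$ and do not refer to the grid. Fix a time $t$.

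For the intervals $I_j=(t,t+1/\lambda_j]$ one has $R(I_j)\cup F(I_j)\subset R(I_{j+1})$. The signs can therefore be listed so that each $\mu_{i,I_j}$ conditions on $M_t$ and on exactly the signs preceding $z_i$. Lemma 5 gives

$$E\sum_j\sum_{i\in F(I_j)}\mu_{i,I_j}^2\le2m.$$

For the intervals $I_j=(t-1/\lambda_j,t]$, the sides $B_{i,I_j}$ belong to distinct arrivals. The second moment of $\beta_{i,I_j}$ can only grow if one conditions instead on $M_t$, $z$ and all sides before that arrival. Lemma 5, applied given $z$ to the sides in time order, gives

$$E\sum_j\sum_{i\in F(I_j)}\beta_{i,I_j}^2\le2m.$$

Now average over the shift. The grid points of scale $j$ have density $\lambda_j$, and $c_j^2\lambda_j=\kappa$ for every $j$. All endpoints in use lie in $[-n,3n]$. Each of the two expectations in (8) thus averages to at most $8\kappa nm$. The left side of (5) does not depend on the shift, and the lemma follows. □

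Lemma 8 is the moment-matching construction in the lower bound of Wu and Yang (2016), rescaled.

**Lemma 8.** *There are absolute constants $c,C>0$ with the following property. For every large integer $L$ there are probability measures $\nu_0,\nu_1$ on $[0,1/4]$ with equal moments of orders $1,\dots,L$, with mean at most $C/L^2$, and with $|\int y\ln y\,d(\nu_1-\nu_0)|\ge c/L^2$.*

*Proof of Theorem 2.* In case (a) put $\omega_k=\omega$. Fix $\eta\in(0,1]$ and a large $k_0$. Let $a_k=\eta k^{-3/2}$ for $k<k_0$, and $a_k=\min\{\eta k^{-3/2},\omega_kA(k)/k^2\}$ otherwise. Define

$$\mathcal P=\{p:\ p_{(k)}\le a_k\text{ for all }k\ge2\}.$$

This space is complete in the $\ell^1$ metric, and $H$ is continuous on it by dominated convergence. Distributions of finite support are dense, since a far tail can be moved onto the most likely letter. Those with at most $r$ letters form a closed nowhere dense set. For $\xi>0$, let

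$$\mathcal F(\xi,N)=\{p\in\mathcal P:\ P_p(\sqrt n\,|\tilde H_n-H|>\xi)\le1/4\text{ for all }n\ge N\}.$$

Each probability here is lower semicontinuous in $p$, so $\mathcal F(\xi,N)$ is closed.

*Claim.* There is $c_0>0$, depending only on $S$ and the constant in the memory bound, such that $\mathcal F(\xi,N)$ has empty interior whenever $\omega_k\ge\omega$ for all large $k$ and $\xi\le c_0\sqrt\omega$.

The theorem follows from the claim and Baire's theorem. For (a), take $\xi=c_0\sqrt\omega$, and choose $\eta$ so small that $\sigma\le\xi/2$ throughout $\mathcal P$. Some $p$ of infinite support lies in no $\mathcal F(\xi,N)$, whereas the normal law would place it in one. For (b), some $p$ lies in no $\mathcal F(\xi,N)$ with integer $\xi$ and $N$.

To prove the claim, suppose the interior contains a distribution $q$ of finite support. Let its letters arrive at rates $q_k$, and add new letters at rates $x_i$. The arrivals are iid from $p=(q,x)/\Lambda$, where $\Lambda=1+\sum x_i$. With probability tending to one, at least $n$ of them occur in $(0,2n]$. Moreover

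$$H(p)=\ln\Lambda+\frac{H(q)-\sum x_i\ln x_i}\Lambda. \tag{9}$$

By (2) there is $c_1>0$, depending only on $S$, such that $a_k\ge\alpha/k^2$ for $n^{1/8}\le k\le n$ and large $n$, where $\alpha=c_1\omega A(n)$. Also $a_k\ge n^{-1/3}$ for $k\le n^{1/8}$. Consequently $p\in\mathcal F(\xi,N)$ for large $n$, provided there are at most $n/2$ new letters and

$$\sum x_i=o(1),\qquad x_{(i)}\le\min\{n^{-1/3},\ \alpha/(4i^2)\}. \tag{10}$$

For each large $n$, two priors on $x$, indexed by $u=0,1$, will be given with three properties.

1. Condition (10) holds with probability tending to one.
2. $H(p)=H_u+o_p(n^{-1/2})$, for constants with $|H_1-H_0|\ge3c_0\sqrt{\omega/n}$.
3. $|E_1f-E_0f|\le1/4$ for every tape and every $f$.

These are contradictory. Let $f$ indicate that $n$ letters were read and that $\tilde H_n$ is closer to $H_0$ than to $H_1$. After averaging over the tape, the first two properties give $E_0f\ge3/4-o(1)$ and $E_1f\le1/4+o(1)$.

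*Case 1: $A(n)=S(n)/\ln^2n$.* Use the model of Lemma 7 with the scales $n^{1/5}\le2^j\le n^{1/4}$. Give scale $j$ exactly $2^j$ pairs and the rate $\lambda_j=\alpha4^{-j}/64$. At most $\sqrt{\alpha/(4x)}$ new letters have rate $x$ or more, and (10) holds.

Take $\kappa=c_2/(nS(n))$. The assumptions of Lemma 7 hold for large $n$, and a small constant $c_2$ gives the third property.

The entropy does not depend on the signs. The binary entropy of $(1+\theta)/2$ has derivative at most $-1/4$ for $\theta\in[1/4,1/2]$. There are at least $c\ln n$ scales, so

$$H_0-H_1\ge\frac1{4\Lambda}\sum_j2^j\lambda_jc_j\ge c\,(\ln n)\sqrt{\alpha\kappa}\ge c\sqrt{\omega/n}.$$

*Case 2: $A(n)=\ln S(n)$.* Put $L=\lceil\log_2S(n)\rceil$, $\lambda=L/(8n)$ and $K=\lfloor c_3L\sqrt{\alpha/\lambda}\rfloor$. Let $x_i=\lambda Y_i$ for $i\le K$, where the $Y_i$ are iid with law

$$L^{-2}\delta_1+(1-L^{-2})\big((1-u)\nu_0+u\nu_1\big).$$

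Here $\delta_1$ is the unit mass at $1$. By Chebyshev's inequality, $\sum x_i\le CK\lambda/L^2$ with probability tending to one. Since $x_{(i)}\le Ki^{-2}\sum_lx_l$, a small $c_3$ gives (10).

The sums $\sum x_i$ and $\sum x_i\ln x_i$ have standard deviations $O(\sqrt K\lambda\ln n)=o(n^{-1/2})$. The mean of the first is free of $u$. By (9) and Lemma 8, the second property holds with

$$|H_1-H_0|\ge cK\lambda/L^2\ge c\sqrt{\omega/n}.$$

Write $\nu=\nu_1-\nu_0$, and let $N_i(t)$ count the arrivals of letter $i$ in $(0,t]$. The likelihood ratio of rate $\lambda y$ to rate $\lambda$ is $y^{N_i(t)}e^{\lambda t(1-y)}$. Writing it as a stochastic integral gives

$$\frac d{du}E_uf=(L^2-1)\,E\Big[f\sum_{i:\,Y_i=1}\int_0^{2n}\phi_i(t)\,(dN_i(t)-\lambda\,dt)\Big],$$

where

$$\phi_i(t)=\int(y-1)\,y^{N_i(t-)}e^{\lambda t(1-y)}\,d\nu(y).$$

Given $Y_i=1$, the mean of $\phi_i(t)$ is $\int(y-1)\,d\nu=0$. The integrand defining $\phi_i$ is entire in $y$ and bounded by $2e^{L/2}$ on the unit disc. Its Taylor terms up to degree $L$ are annihilated by $\nu$. Hence $|\phi_i|\le4e^{L/2}\sum_{l>L}4^{-l}\le2^{1-L}$.

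Lemma 6, applied given the $Y_i$, bounds the derivative by $CL^22^{-L}\sqrt{Lm}$. This tends to zero, since $m=O(2^L)$. The third property follows, and with it the claim. □

**Corollary 2.** *A distribution satisfies (1) in some ordering of the alphabet if and only if $k^2(\ln k)\,p_{(k)}\to0$. A single one-pass estimator with $O(\ln n)$ bits obeys the normal law under all such non-uniform distributions. For every $\omega>0$, each one-pass estimator with $O(\ln n)$ bits fails to obey it under some infinitely supported distribution with $\limsup k^2(\ln k)\,p_{(k)}\le\omega$.*

*Proof.* By Lemma 2 of Zhang and Zhang (2012), (1) implies $\sqrt n\ln n\sum_{k\ge K(n)}p_k\to0$. For $n=l^2$ and large $l$ one has $K(n)\le l$, and so

$$l\,p_{(2l)}\le\sum_{k\ge K(n)}p_k=o(1/(l\ln l)).$$

Conversely, $k^2(\ln k)p_{(k)}\to0$ gives $\sum_{k\ge K}p_{(k)}\ln p_{(k)}=o(1/K)$. Then (1) holds in ranked order if $K(n)/\sqrt n\to0$ slowly enough. The remaining statements are Theorems 1 and 2 with $S=\ln n$. □

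**Example 1.** *Geometric tails, power tails $k^{-\lambda}$ with $\lambda>2$, and the tail $k^{-2}(\ln k)^{-2}$ all admit the normal law with $O(\ln n)$ bits.*

The same estimator serves for all of them, by Corollary 2.

**Example 2.** *Let $0\le\beta\le1$ and $\gamma\ge1$. With $O(\ln^\gamma n)$ bits, the normal law is attainable throughout the non-uniform distributions with $p_{(k)}=O(k^{-2}(\ln k)^{-\beta})$ if and only if $\gamma>2-\beta$.*

Here $A(k)=\min\{\ln^{\gamma-2}k,\ \gamma\ln\ln k\}$. So $A(k)\ln^\beta k$ tends to infinity if $\gamma>2-\beta$ and is bounded otherwise.

**Example 3.** *For the non-uniform distributions with $p_{(k)}=o(k^{-2})$, $O(\ln^2n)$ bits suffice and no regular budget $o(\ln^2n)$ does.*

The first budget has $A=1$. A smaller one has $A\to0$, so the distribution in Theorem 2(a) belongs to the class.

**Example 4.** *With $O(\ln^2n\,\ln\ln n)$ bits, the normal law holds under all non-uniform distributions with $p_{(k)}=O(k^{-2})$.*

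Here $A(k)=\ln\ln k$. The class includes $p_k=Ck^{-2}$, where the bias of the plug-in is no longer negligible.

## III. Remarks

Theorem 2 concerns classes of distributions, as it must, since an estimator can be tailored to any single one. When $S(n)\le\ln^2n$, the obstruction does not come from an unknown ordering of the letters. In Case 1 the pairs of scale $j$ can be placed at the labels $2^{j+1}\le k<2^{j+2}$. The same proof then gives Theorem 2 with $p_k$ in place of $p_{(k)}$.

The read-only tape lets Theorem 1 hold for arbitrary labels. It can be removed when $n\sum_{k>n^3}p_k\to0$, in particular under (1), by the argument of Newman (1991). There are $n^{3n}$ samples with labels at most $n^3$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, some fixed list of $n^3$ tapes reproduces the distribution function of the output to within $n^{-1/2}$ on all of them. A random index into this list, together with the time $i$, takes $O(\ln n)$ bits of memory.

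The results are asymptotic, and no claim is made about running time. The best limiting variance at the threshold $p_{(k)}\asymp A(k)/k^2$ is not determined here.
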